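# ON THE CRITICAL ANGLES OF THE SYMMETRIC RELAXATION METHODS FOR NONSYMMETRIC POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider positive definite matrices, not necessarily symmetric, with $N\times N$ blocks of arbitrary sizes and with numerical range in the sector $|\arg z|\le\alpha$. For all sufficiently large $N$, we prove that the block symmetric Gauss-Seidel method converges for every such matrix if and only if $N\sin^2\alpha\le1$. For the SSOR method with fixed $\omega\in(0,2)$, the critical angle is asymptotic to $\sqrt{(2-\omega)/(\omega N)}$. For the unsymmetric AOR method with fixed parameters $0<\omega_j\le\gamma_j<2$, it has exact order $N^{-1/2}$ if $\omega_1\gamma_2=\omega_2\gamma_1$, and exact order $N^{-1}$ otherwise.

*Key words*: Relaxation method, Positive definite matrix, Numerical range, Ostrowski-Reich theorem.

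## 1. Introduction

Consider the system of linear equations

$$Ax=b,\qquad A=(A_{i,j})_{i,j=1}^N,\quad N\ge2, \tag{1.1}$$

where $A$ has square diagonal blocks and is positive definite, that is, $H=(A+A^H)/2$ is Hermitian positive definite. If $A=H$, then the SOR and SSOR methods converge for all $\omega\in(0,2)$, however ill-conditioned $A$ may be. This is the Ostrowski-Reich theory [13]. We ask how much nonsymmetry this conclusion tolerates.

Let $\mathcal S_N(\alpha)$, $0\le\alpha<\pi/2$, be the class of the positive definite matrices (1.1), with arbitrary block sizes, such that

$$|\arg x^HAx|\le\alpha\quad\text{for all complex }x\ne0 .$$

Equivalently, $\|H^{-1/2}(A-H)H^{-1/2}\|_2\le\tan\alpha$. The *critical angle* $\alpha_N$ of a method is the supremum of those $\alpha$ for which it converges on all of $\mathcal S_N(\alpha)$.

Relaxation for nearly symmetric matrices goes back to Stein [10] and Ostrowski [9]. Further sufficient conditions were given by Broyden [3], Ortega and Plemmons [8], and Zhang and Benzi [14]. Alefeld and Varga [1] treated the SSOR method for $H$-matrices. Cai and Widlund [4] treated multiplicative Schwarz methods when the nonsymmetric terms are of lower order and the coarse mesh is fine enough.

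Two works are closest to ours. Bai and Huang [2] studied the symmetric (SAOR) and unsymmetric (UAOR) versions of the AOR method of Hadjidimos [5] on positive definite matrices. For nonsymmetric $A$, their criterion involves an auxiliary matrix built from the splitting, and leaves open which matrices satisfy it. Li and Sze [6] found the optimal region for the eigenvalues of $A_{1,1}^{-1}A_{1,2}A_{2,2}^{-1}A_{2,1}$ on a sector class. This gives the critical angle $\pi/4$ for Gauss-Seidel sweeps over two blocks. We know of no earlier sharp result for symmetric sweeps over many blocks.

In this paper we prove the following.

* For fixed $0<\omega_j\le\gamma_j<2$, the UAOR method has $\alpha_N\asymp N^{-1/2}$ if $\omega_1\gamma_2=\omega_2\gamma_1$, and $\alpha_N\asymp N^{-1}$ otherwise. In a sector of angle $cN^{-1/2}$, the SAOR method converges at least as fast for $A$ as for $H$, up to a constant factor (Section 3).
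* The SSOR method converges under an explicit condition valid for every $N$. For fixed $\omega$, this condition is asymptotically sharp, including its constant (Section 4).
* The symmetric Gauss-Seidel (SGS) method has $\sin\alpha_N=N^{-1/2}$ exactly, for all sufficiently large $N$. If an extrapolation parameter depending on $A$ is allowed, the same formula holds for every $N\ge2$ (Section 5).

## 2. The Relaxation Methods and Three Lemmas

Write $A=A_D-A_L-A_U$, with block diagonal, strictly lower and strictly upper parts. The UAOR iteration matrix is

$$\mathcal H=[I-\omega_2(A_D-\gamma_2A_U)^{-1}A]\,[I-\omega_1(A_D-\gamma_1A_L)^{-1}A].$$

We assume throughout that

$$0<\gamma_1,\gamma_2<2,\qquad 0<\omega_1\le\gamma_1,\qquad 0\le\omega_2\le\gamma_2. \tag{2.1}$$

The special cases are SAOR ($\gamma_1=\gamma_2$, $\omega_1=\omega_2$), SSOR (all parameters equal to $\omega$), SGS (all equal to $1$) and AOR ($\omega_2=0$). Put

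$$r_j=\omega_j/\gamma_j,\qquad \sigma_j=2/\gamma_j-1,\qquad M_1=A_D/\gamma_1-A_L,\qquad M_2=A_D/\gamma_2-A_U .$$

As in [2, Theorem 3.1], if $G=r_1M_2+r_2M_1-r_1r_2A$ is nonsingular, then

$$\mathcal H=I-B^{-1}A,\qquad B=B(A)=M_1G^{-1}M_2. \tag{2.2}$$

We allow complex matrices. Replacing each complex entry by its real $2\times2$ representation gives a matrix blockwise unitarily similar to $A\oplus\bar A$. Hence real and complex matrices have the same critical angles.

Let $A=H+\mathrm iS$ with $H,S$ Hermitian. Put $a(x,y)=y^HAx$, and define $h$ and $s$ likewise from $H$ and $S$. We write $t=\tan\alpha$ and $\|x\|^2=h(x,x)$, so that $|s(x,y)|\le t\|x\|\|y\|$. The coordinate subspace of the $i$th block is $V_i$. The notation $v\perp V$ always means that $a(v,y)=0$ for all $y\in V$. We may suppose $\alpha>0$.

**Lemma 2.1.** *If $\mathcal H$ has no eigenvalue of modulus one for any $A\in\mathcal S_N(\alpha)$, then $\rho(\mathcal H)<1$ on $\mathcal S_N(\alpha)$.*

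*Proof.* For fixed block sizes the class is convex, and $\rho(\mathcal H)$ is continuous on it. At $A=I$ we have $\mathcal H=(1-\omega_1)(1-\omega_2)I$. ∎

For $|\varphi|+\alpha<\pi/2$, define

$$a_\varphi=e^{\mathrm i\varphi}a,\qquad \|x\|_\varphi^2=\operatorname{Re}a_\varphi(x,x),\qquad g=\frac{\sin\alpha}{\cos\varphi}<1 .$$

The Hermitian forms $P=h\sin\alpha-s\cos\alpha$ and $Q=h\sin\alpha+s\cos\alpha$ are nonnegative. We abbreviate $Q(x)=Q(x,x)=\operatorname{Im}(e^{\mathrm i\alpha}a(x,x))$. For $\varphi=0$, the second estimate below is a form of Lin's $\sec^2\alpha$ inequality for Schur complements [7].

**Lemma 2.2.** *If $v\perp V$ and $p\in V$, then*

$$|a(p,v)|^2\le4Q(p)Q(v),\qquad |a(p,v)|\le2g\|p\|_\varphi\|v\|_\varphi .$$

*Proof.* From $a(v,p)=0$ we get $s(v,p)=\mathrm ih(v,p)$. Therefore $|P(v,p)|=|Q(v,p)|=|a(p,v)|/2$, and the first estimate is the Cauchy-Schwarz inequality. Moreover, $\|x\|_\varphi^2=c_1P(x)+c_2Q(x)$ with $c_1,c_2\ge0$ and $c_1+c_2=1/g$. Thus

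$$\frac{|a(p,v)|}{2g}\le c_1\sqrt{P(p)P(v)}+c_2\sqrt{Q(p)Q(v)}\le\|p\|_\varphi\|v\|_\varphi .\qquad∎$$

**Lemma 2.3.** *Let $A_0$ be a matrix of order $N$ with nonzero diagonal entries, with numerical range in the closed sector of half-angle $\alpha$, and with $G(A_0)$ nonsingular. Suppose that*

$$A_0x=0,\qquad \beta:=x^HB(A_0)x\ne0,\qquad |\arg\beta|>\pi/2-\alpha .$$

*Then for some $A\in\mathcal S_N(\alpha)$, the matrix $\mathcal H$ has an eigenvalue with real part greater than one.*

*Proof.* Since $A_0+A_0^H$ is positive semidefinite, also $A_0^Hx=0$. Let $\Pi$ be the orthogonal projector onto the span of $x$. By continuity, we may replace $A_0$ by $A_0+\delta(I-\Pi)$ with small $\delta>0$. Its kernel is then spanned by $x$.

For $\varepsilon>0$ and $|\psi|\le\alpha$, the matrix $A_\varepsilon=A_0+\varepsilon e^{\mathrm i\psi}\Pi$ lies in $\mathcal S_N(\alpha)$. As $\varepsilon\to0$, there are eigenpairs $A_\varepsilon y_\varepsilon=\nu_\varepsilon B(A_\varepsilon)y_\varepsilon$ with $\nu_\varepsilon\to0$ and, after scaling, $y_\varepsilon\to x$. Multiplication by $x^H$ gives $\nu_\varepsilon/\varepsilon\to e^{\mathrm i\psi}x^Hx/\beta$. This limit has negative real part for a suitable $\psi$, and $1-\nu_\varepsilon$ is an eigenvalue of $\mathcal H$. ∎

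We shall often take $A_0$ to be the *Gram matrix* with $(i,j)$ entry $a_0(f_j,f_i)$, where $f_i\in\mathbb C^2$ and $a_0$ is a form with numerical range in the sector. Then $A_0x=0$ whenever $\sum x_jf_j=0$.

## 3. Convergence Theory of the UAOR Method

In this section, $c$ and $C$ denote positive constants depending only on the four parameters.

**Theorem 3.1.** *Fix parameters satisfying* (2.1). *Then, for all $N\ge2$:*

(i) *if $\omega_1\gamma_2\ne\omega_2\gamma_1$, then $c/N\le\alpha_N\le C/N$;*

(ii) *if $\omega_1\gamma_2=\omega_2\gamma_1$, then $c/\sqrt N\le\alpha_N\le C/\sqrt N$;*

(iii) *for the SAOR method and $A\in\mathcal S_N(c/\sqrt N)$,*

$$1-\rho(\mathcal H(A))\ge c\,[1-\rho(\mathcal H(H))].$$

*Proof.* Let $K=A_U-A_L$ and $G_j=\sigma_jA_D+(1-r_j)A$, so that

$$2M_1=G_1+r_1A+K,\qquad 2M_2=G_2+r_2A-K .$$

A superscript $h$ or $s$ means that a matrix is built from $H$ or $S$ in place of $A$. Both $K^h$ and $K^s$ are skew-Hermitian. For $x=\sum x_i$ with $x_i\in V_i$, let $x_{<i}$ and $x_{>i}$ be the partial sums, and put $|x|^2=\sum\|x_i\|^2$. Then

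$$y^HKx=\sum_ia(x_{<i}-x_{>i},y_i),\qquad \sum_i\|x_i\|\le\sqrt N\,|x|. \tag{3.1}$$

Let $\mathcal Hx=\lambda x$ with $x\ne0$, and put

$$\nu=1-\lambda,\qquad p=M_1^{-1}Ax\ne0,\qquad q=M_2^{-1}A(x-r_1p).$$

Then $y:=r_1p+r_2q=\nu x$. The number

$$W=2a(x,y)-a(y,y)=\bar\nu(2-\nu)a(x,x)$$

satisfies

$$1-|\lambda|^2=\operatorname{Re}\frac{W}{a(x,x)} . \tag{3.2}$$

This is a form of the criterion in [2, Theorem 3.3]. From $Ax=M_1p=M_2q+r_1Ap$ we obtain

$$W=r_1p^H(G_1+K)p+r_2q^H(G_2-K)q+r_1r_2[a(p,q)-a(q,p)]. \tag{3.3}$$

*Lower bound in* (i). Let $t\le1$ and $E=r_1|p|^2+r_2|q|^2>0$. In the terms of (3.3) other than those with $G_1,G_2$, only $s$ contributes to the real part. By (3.1),

$$\operatorname{Re}W\ge(c-CtN)E,\qquad |W|\le CNE .$$

If $tN$ is small enough, then $\cos\alpha\operatorname{Re}W>|W|\sin\alpha$, and (3.2) gives $|\lambda|<1$.

*Lower bound in* (ii). Now $r_1=r_2=r$. Assume $t\sqrt N\le1$, and set

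$$z=p+q,\qquad d=p-q,\qquad \Lambda=\max_{0\le i\le N}\|z_{>i}\|,$$

$$[v]^2=|v|^2+(1-r)\|v\|^2,\qquad \Sigma^2=[p]^2+[q]^2 .$$

We have $\operatorname{Re}v^HG_jv\ge c[v]^2$ and $|w^HG_jv|\le C[v][w]$. The relation $M_1p=M_2q+rAp$ can be written as

$$(K-rA)z=G_2q-G_1p,\qquad\text{or}\qquad 2M_2z=(G_1+G_2)p. \tag{3.4}$$

Multiply the second equation by $\zeta^H$, where $\zeta=z_{>i}$. Since $M_2$ is upper triangular, $\zeta^HM_2z=\zeta^HM_2\zeta$. Also $|\operatorname{Re}\zeta^HK\zeta|\le3t\sqrt N\Lambda|z|$ by (3.1). Hence

$$\sigma_2|\zeta|^2+\|\zeta\|^2\le C[p][\zeta]+3t\sqrt N\,\Lambda|z| . \tag{3.5}$$

It follows that $\Lambda^2\le C\Sigma(\Sigma+\Lambda)$, and so $\Lambda\le C\Sigma$.

Formula (3.3) now reads

$$W/r=p^HG_1p+q^HG_2q+\tfrac12\big[d^H(K-rA)z+z^H(K+rA)d\big].$$

We have $(K+rA)^H=-(K-rA)+2\mathrm i(K^s-rS)$. By (3.4), the last term is therefore $\mathrm i\operatorname{Im}d^H(G_2q-G_1p)+R$, where

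$$|R|=|d^H(K^s-rS)z|\le4t\sqrt N\,\Lambda|d|\le Ct\sqrt N\,\Sigma^2 .$$

Thus $|W|\le C\Sigma^2$ and $\operatorname{Re}W\ge(c-Ct\sqrt N)\Sigma^2$. If $t\sqrt N$ is small enough, (3.2) gives

$$1-|\lambda|^2\ge c\,\Sigma^2/\|x\|^2>0 . \tag{3.6}$$

*Proof of* (iii). Since $\|y\|\le\Lambda$,

$$\Sigma^2\ge c(|W|+\|y\|^2)\ge c|\nu|\,\|x\|^2. \tag{3.7}$$

Here $G_1=G_2$. Define $p^0$ by $G_1^hp^0=M_2^hz$. The argument for (3.5), applied to $H$, gives $|z|+\Lambda\le C[p^0]$. Multiplying $G_1p=G_1^hp^0+\mathrm iM_2^sz$ by $p^H$ then gives $[p]\le C[p^0]$. Consequently

$$\Sigma^2\le C[p^0]^2\le Cz^HB(H)z\le\frac{C\|z\|^2}{1-\rho(\mathcal H(H))}\le\frac{C|\nu|^2\|x\|^2}{1-\rho(\mathcal H(H))}.$$

By (3.7), $|\nu|\ge c[1-\rho(\mathcal H(H))]$. Now (3.6) and (3.7) prove (iii).

*Upper bound in* (i). Both upper bounds need only be proved for large $N$. Let $A_0$ be the matrix of all ones, which also underlies the slow symmetric examples of [11]. Then $G(A_0)$ has positive definite Hermitian part.

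Identify a vector with the polynomial $x(\zeta)=\sum x_j\zeta^{j-1}$. If $x(1)=0$, then $A_0x=0$ and $Kx=kx$, where $k=(1+\zeta)/(1-\zeta)$. Put

$$m_1=(\sigma_1+k)/2,\qquad m_2=(\sigma_2-k)/2,\qquad m_0=r_1m_2+r_2m_1 .$$

For a polynomial $f$ of degree at most $N-3$, take $x=m_0(1-\zeta)^2f$ and $y=m_2(1-\zeta)^2f$. Both vanish at $1$, and $M_2x=Gy$. On the circle $\zeta=e^{\mathrm i\vartheta}$ we have $k=\mathrm i\cot(\vartheta/2)$. With normalized integrals, Parseval's identity gives

$$\begin{aligned}\beta=x^HM_1y&=\int\big(r_1|m_2|^2m_1+r_2|m_1|^2m_2\big)|1-\zeta|^4|f|^2\\&=\mathrm i(r_1-r_2)\int|f|^2\sin\vartheta+O\Big(\int|1-\zeta|^2|f|^2\Big).\end{aligned}$$

Choose the coefficients $f_j=F(j/(N-3))$, $0\le j\le N-3$, where $F(\xi)=e^{\mathrm i\xi}\sin\pi\xi$. The first integral in the last line is $\operatorname{Im}\sum f_{j-1}\bar f_j$, which tends to $-1/2$. The second is $\sum|f_j-f_{j-1}|^2=O(1/N)$. Since $r_1\ne r_2$, we get $|\arg\beta|\ge\pi/2-C/N$, and Lemma 2.3 applies.

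*Upper bound in* (ii). On a basis $v,e$ of $\mathbb C^2$, define

$$a_0(v,v)=a_0(e,e)=1,\qquad a_0(v,e)=-a_0(e,v)=t .$$

Let $k=\lfloor N/2\rfloor$. Take the Gram matrix with $f_1=f_k=v$ and all other $f_i=e$. Let $x_1=-1$, $x_k=1$ and all other $x_i=0$. If $\mathbf j$ is the indicator vector of $\{i:1<i<k\}$, then, in the Euclidean norm,

$$M_2x=t\mathbf j+O(1),\qquad M_1^Hx=-t\mathbf j+O(1).$$

Here $G=c_0I+r(1-r)A_0$ with $c_0=r(\sigma_1+\sigma_2)/2$. So $G^{-1}$ has positive definite Hermitian part and norm at most $1/c_0$. The kernel of $A_0$ reduces $G$, and the projection of $\mathbf j$ onto it has squared length $(k-2)(N-k)/(N-2)\ge N/8$. Hence

$$\operatorname{Re}\beta\le C+Ct\sqrt N-\frac{Nt^2}{8c_0}.$$

This is negative when $t\sqrt N$ is a large enough constant, and Lemma 2.3 applies. ∎

## 4. Convergence Theory of the SSOR Method

Let $0<\omega<2$ and $\tau=\omega/(2-\omega)$. Now $G=A_D/\tau$, so $1$ is not an eigenvalue of $\mathcal H$. Put $N'=N-2$ for even $N$, and $N'=N-1$ for odd $N$.

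Let $u_0,\dots,u_N$ be the successive errors in a forward sweep, and $w_N,\dots,w_0$ those in a backward sweep. At each step $i$, the vectors $p=u_i-u_{i-1}$ and $q=w_i-w_{i-1}$ lie in $V_i$, and

$$\frac{u_{i-1}+u_i}2+\frac p{2\tau}\perp V_i,\qquad \frac{w_{i-1}+w_i}2-\frac q{2\tau}\perp V_i. \tag{4.1}$$

Call any such pair of sequences *admissible*. Admissibility is preserved when either sequence is multiplied by a scalar. It is also preserved by the *reflection* $(u_i,w_i)\mapsto(w_{N-i},u_{N-i})$, with the subspaces taken in reverse order.

We compare the two sweeps as they pass the same block. Write $m_i=u_i+w_i$ and $d_i=u_i-w_i$.

**Lemma 4.1.** *Let $T^2=g^2/(1-g^2)$ and $\chi_i=1-2\tau T^2(i-1)$. If an admissible pair has $u_0=w_0$, and if $\chi_k\ge-1$, then*

$$\operatorname{Re}a_\varphi(m_k,d_k)+\chi_k\|d_k\|_\varphi^2\le0 .$$

*Proof.* The expression vanishes for $k=0$. We show that it does not increase at step $i$, for $1\le i\le k$. All norms are $\|\cdot\|_\varphi$.

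Let $\hat m,\hat d$ be the averages of $m,d$ over the indices $i-1,i$. Put $\xi=(p+q)/(2\tau)$ and $\eta=(p-q)/2$. By (4.1), $D:=\hat d+\xi\perp V_i$ and $\hat m+\eta/\tau\perp V_i$. Therefore

$$\begin{aligned}a_\varphi(m_i,d_i)-a_\varphi(m_{i-1},d_{i-1})&=a_\varphi(2\tau\xi,\hat d)+a_\varphi(\hat m,2\eta)\\&=2\tau a_\varphi(\xi,D-\xi)-\tfrac2\tau a_\varphi(\eta,\eta).\end{aligned}$$

Let $e$ be the orthogonal projection of $D$ onto $V_i$ in the inner product of $\|\cdot\|_\varphi$, and let $f=e-\xi$. The real part of the last expression is $2\tau(\|e\|^2-\|f\|^2)-\frac2\tau\|\eta\|^2$. Also

$$d_{i-1}=(D-e)+(f-\eta),\qquad d_i=(D-e)+(f+\eta)$$

are orthogonal decompositions in this inner product. The total increment is thus

$$2\tau\big(\|e\|^2-T^2\|D-e\|^2\big)+\chi_i\|f+\eta\|^2-\chi_{i-1}\|f-\eta\|^2-2\tau\|f\|^2-\tfrac2\tau\|\eta\|^2 .$$

Lemma 2.2 gives $\|e\|\le g\|D\|$, so the first term is nonpositive. Since $|\chi_i|\le1$ and $\chi_{i-1}\ge\chi_i$, the rest is at most $4\|f\|\|\eta\|-2\tau\|f\|^2-\frac2\tau\|\eta\|^2\le0$. ∎

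**Theorem 4.1.** *For every $N\ge2$, the SSOR method converges on $\mathcal S_N(\alpha)$ if*

$$\tau N'\tan^2\alpha+\tan\alpha<1. \tag{4.2}$$

*Proof.* By appending a decoupled diagonal entry $1$, we may assume that $N$ is even. By Lemma 2.1, it suffices to exclude $\mathcal Hx=\lambda x$ with $|\lambda|=1$ and $x\ne0$.

After conjugating $A$ if necessary, $\lambda=\mu^2$ with $\mu=e^{\mathrm i\theta}$ and $0<\theta\le\pi/2$. Perform one iteration from $x$ and multiply the backward errors by $\bar\mu$. This gives an admissible pair with

$$u_0=x,\qquad w_0=\mu u_0,\qquad u_N=\mu w_N. \tag{4.3}$$

No $u_i$ vanishes, since otherwise $\mathcal Hx=0$.

Let $0\le\varphi\le\alpha$, $y=\tan\varphi$ and $\chi=\chi_{N/2}$. By (4.2), $t<1$. Since $T^2=t^2(1+y^2)/(1-t^2y^2)$, condition (4.2) also gives

$$\chi>\frac{t-(1-t+t^2)y^2}{1-t^2y^2}>0 .$$

The identity

$$[t-(1-t+t^2)y^2]^2-(t^2-y^2)(1-t^2y^2)=y^2(1+y^2)(1+t^2)(1-t)^2$$

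shows that $\chi^2>\tan(\alpha-\varphi)\tan(\alpha+\varphi)$. Hence the open intervals

$$I_\varphi=\Big(\frac{\tan(\alpha-\varphi)}\chi,\ \frac\chi{\tan(\alpha+\varphi)}\Big)$$

are nonempty. They vary continuously with $\varphi$, the interval $I_\alpha$ begins at $0$, and $I_0$ contains $1$. So we can choose $\varphi$ with $\kappa:=\tan(\theta/2)\in I_\varphi$.

Apply Lemma 4.1 to $(u,\bar\mu w)$. At the index $N/2$, which we omit,

$$\operatorname{Re}a_\varphi(u+\bar\mu w,u-\bar\mu w)+\chi\|u-\bar\mu w\|_\varphi^2\le0 .$$

By reflection, the same holds with $u$ and $w$ interchanged. Add the two inequalities and use

$$\|u-\bar\mu w\|_\varphi^2+\|w-\bar\mu u\|_\varphi^2=(1-\cos\theta)\|m\|_\varphi^2+(1+\cos\theta)\|d\|_\varphi^2, \tag{4.4}$$

where $m=u+w$ and $d=u-w$. After division by $\sin\theta$ we obtain

$$\chi\kappa\|m\|_\varphi^2+\operatorname{Im}a_\varphi(m,m)+\frac\chi\kappa\|d\|_\varphi^2-\operatorname{Im}a_\varphi(d,d)\le0 .$$

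The sector condition now gives

$$[\chi\kappa-\tan(\alpha-\varphi)]\,\|m\|_\varphi^2+[\chi/\kappa-\tan(\alpha+\varphi)]\,\|d\|_\varphi^2\le0 .$$

Both coefficients are positive. Thus $u_{N/2}=0$, a contradiction. ∎

**Theorem 4.2.** *For fixed $\omega\in(0,2)$, the critical angle of the SSOR method satisfies*

$$\lim_{N\to\infty}\sqrt N\,\alpha_N=\sqrt{\frac{2-\omega}{\omega}} .$$

*Proof.* The lower bound follows from (4.2). For the upper bound, define on a basis $e',e$ of $\mathbb C^2$

$$a_0(e',e')=a_0(e,e)=1,\qquad a_0(e',e)=0,\qquad a_0(e,e')=-2\exp(-\mathrm i\alpha)\sin\alpha .$$

The numerical range is the disc with centre $1$ and radius $\sin\alpha$, which lies in the sector. With $v=e'+te$ and $\epsilon=t^2\exp(-2\mathrm i\alpha)$, we have

$$a_0(v,v)=1-\epsilon,\qquad a_0(v,e)\,a_0(e,v)=-\epsilon .$$

For $1\le k\le N/2$, take the Gram matrix with $f_i=e$ for $k<i\le N-k$ and $f_i=v$ otherwise. Let $x_i=y_{i-1}-y_i$, where

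$$y_0=y_N=0,\qquad y_i=y_{N-i}=(1-\omega)^{k-i}\ \ (1\le i<k),\qquad y_i=1\ \ (k\le i\le N-k).$$

Then $A_0x=0$. With $\ell_i=[y_{i-1}-(1-\omega)y_i]/\omega$, we have $(M_2x)_i=\ell_ia_0(v,f_i)$ and $(x^HM_1)_i=\ell_ia_0(f_i,v)$. Therefore

$$\beta=\tau\big[s_k(1-\epsilon)-(N-2k)\epsilon\big], \tag{4.5}$$

where

$$s_k=\frac{(1-\omega)^{2k}+(1-\omega)^{2k-2}}{\omega^2}+(2-\omega)^2\sum_{j=0}^{k-2}(1-\omega)^{2j}\longrightarrow\frac1\tau\quad(k\to\infty).$$

Take $k=\lfloor\sqrt N\rfloor$ and $\tau Nt^2=1+\delta$ with fixed $\delta>0$. Then $\beta\to-\delta$, so Lemma 2.3 applies for large $N$. ∎

## 5. Convergence Theory of the SGS Method

For $\omega=1$, condition (4.1) says that $u_i\perp V_i$ and $w_{i-1}\perp V_i$. To close the gap between (4.2) and (4.5), we need a strengthened form of Lemma 4.1. All constants in this section are absolute, and $\|\cdot\|$ stands for $\|\cdot\|_\varphi$. Put

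$$E(u,w)=\operatorname{Re}\big[a_\varphi(u,u-w)+\delta\,a_\varphi(u-w,u+w)\big].$$

**Lemma 5.1.** *There are $\delta_0,C_0>0$ with the following property. Let $\omega=1$, $N\ge3$, $0<\delta\le\delta_0$, $0<\sigma\le1/(N-2)$ and*

$$g^2(1+\sigma-\delta)\le\sigma . \tag{5.1}$$

*Then there are numbers*

$$\delta^2=z_1\le\dots\le z_{N-1}\le Z:=C_0\delta^2\min\{\log N,\log(1/\delta)\}\le\delta^{3/2}$$

*such that, for every admissible pair, the sequence*

$$\Phi_i=E(u_i,w_i)-(i-1)\sigma\|u_i-w_i\|^2-z_i\big(\|u_i\|^2+\|w_i\|^2\big),\qquad 1\le i\le N-1,$$

*is nonincreasing.*

*Proof.* Put $c_i=(i-1)\sigma$ and define

$$z_i-z_{i-1}=16\sigma\delta^2\Big(1+\frac1{1-c_{i-1}+\delta}+\frac1{c_i+\delta}\Big).$$

We have $1-c_{i-1}\ge(N-i)\sigma$ and

$$\sum_{j=1}^{N-2}\frac\sigma{j\sigma+\delta}\le\min\{1+\log N,\ \log(1+1/\delta)\}.$$

This gives the stated bounds for a suitable $C_0$ and a small $\delta_0\le1/4$.

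Write $\Phi_i=F_i(u_i,w_i)$, where

$$F_i(u,w)=\operatorname{Re}\big[a_\varphi(u,k_iu-k_i'w)+a_\varphi(w,l_i'u-l_iw)\big],$$

$$k_i=1-c_i+\delta-z_i,\quad k_i'=1-c_i-\delta,\quad l_i=c_i+\delta+z_i,\quad l_i'=c_i-\delta .$$

Fix $2\le i\le N-1$. Let $U=u_i$, $W=w_{i-1}$, $(k,k')=(k_{i-1},k'_{i-1})$ and $(l,l')=(l_i,l_i')$. Since $U,W\perp V_i$ and $k,l>0$, Lemma 2.2 gives

$$\Phi_{i-1}-F_{i-1}(U,W)=k\|p\|^2-\operatorname{Re}a_\varphi(p,kU-k'W)\ge-\frac{g^2}k\|kU-k'W\|^2,$$

$$\Phi_i-F_i(U,W)=\operatorname{Re}a_\varphi(q,l'U-lW)-l\|q\|^2\le\frac{g^2}l\|l'U-lW\|^2 .$$

Let $\Gamma=\|kU-k'W\|^2/k+\|l'U-lW\|^2/l$ and $\Sigma=\|U\|^2+\|W\|^2$. Then

$$\Phi_i-\Phi_{i-1}\le g^2\Gamma-\sigma\|U-W\|^2-(z_i-z_{i-1})\Sigma . \tag{5.2}$$

Expanding the squares gives

$$\begin{aligned}\Gamma={}&(1+\sigma-2\delta)\|U-W\|^2-(z_{i-1}+z_i)\big(\|U\|^2-\|W\|^2\big)\\&+\frac{(k-k')^2}k\|W\|^2+\frac{(l-l')^2}l\|U\|^2 .\end{aligned}$$

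The second term is at most $2\delta^{3/2}\|U-W\|\|U+W\|\le\delta\|U-W\|^2+2\delta^2\Sigma$. Since $z_i\le\delta/2$, it follows that

$$\Gamma\le(1+\sigma-\delta)\|U-W\|^2+\frac{z_i-z_{i-1}}{2\sigma}\,\Sigma .$$

By (5.1), which also implies $g^2\le2\sigma$, the right side of (5.2) is nonpositive. ∎

**Theorem 5.1.** *Let $\mathcal H$ be the SGS iteration matrix.*

(i) *If $N\ge2$ and $N\sin^2\alpha>1$, then $\mathcal H$ has an eigenvalue with $\operatorname{Re}\lambda>1$ for some $A\in\mathcal S_N(\alpha)$.*

(ii) *If $N\ge2$, $N\sin^2\alpha<1$ and $A\in\mathcal S_N(\alpha)$, then all eigenvalues of $\mathcal H$ have $\operatorname{Re}\lambda<1$.*

(iii) *There is an absolute constant $N_0$ such that, for $N\ge N_0$, the SGS method converges for every $A\in\mathcal S_N(\alpha)$ if and only if*

$$N\sin^2\alpha\le1 .$$

*Proof.* (i) Take $\omega=k=1$ in (4.5). Then $\beta=1-(N-1)t^2e^{-2\mathrm i\alpha}$, so

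$$\operatorname{Re}(e^{\mathrm i\alpha}\beta)=[1-(N-1)t^2]\cos\alpha<0 .$$

Lemma 2.3 applies.

(ii) Let $\lambda\ne0$. One iteration from an eigenvector gives an admissible pair with $w_0=\lambda u_0$ and $w_N=u_N\ne0$. Since $u_N\perp V_N$, we have $w:=w_{N-1}=u_N$ and $a(w,u_{N-1})=a(w,w)$.

The inequality $\chi_{N-1}\ge-1$ is equivalent to $(N-1)g^2\le1$. It holds for all $\varphi$ in a neighbourhood of $[-\alpha,\alpha]$. Lemma 4.1, applied to the pair $(\lambda u_i,w_i)$ at the index $N-1$, gives

$$0\ge\operatorname{Re}a_\varphi(w,\lambda u_{N-1}-w)=\operatorname{Re}\big[(\bar\lambda-1)e^{\mathrm i\varphi}a(w,w)\big].$$

Let $\varphi$ vary near $-\arg a(w,w)$. Since $\lambda\ne1$, we get $\operatorname{Re}\lambda<1$.

(iii) Necessity follows from (i). For sufficiency we may take $\sin^2\alpha=1/N$, so that $t^2=1/(N-1)$. By Lemma 2.1, we only need to exclude an admissible pair satisfying (4.3) with $x\neq0$ and $0<\theta\le\pi/2$.

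For such a pair, $u_0=\bar\mu w_0\perp V_1$, so $u_1=u_0$. Hence

$$0\ne u_1\perp V_1,\qquad w_1=\mu u_1+q,\quad q\in V_1. \tag{5.3}$$

The reflected pair has the same property. The small absolute constant $\theta_0$ below is fixed in Case 1.

*Case 1: $\theta\le\theta_0$.* Take

$$\varphi=\alpha+\theta,\qquad \sigma=\frac1{N-2},\qquad \delta=6\theta(t+\theta).$$

For small $\theta_0$ and large $N$, we have $\delta\le\delta_0$, $|a(v,v)|\le2\|v\|^2$ for all $v$, and

$$(N-1)g^2=(\cos\theta-t\sin\theta)^{-2}\le1+\delta/2 .$$

The last inequality implies (5.1).

Write $u=u_1$, $w=w_1$ and $d=u-w=(1-\mu)u-q$. By (5.3), $a_\varphi(u,d)=(\mu-1)e^{\mathrm i\alpha}a(u,u)$. Since $\operatorname{Re}(e^{\mathrm i\alpha}a(u,u))\ge\|u\|^2$,

$$\operatorname{Re}a_\varphi(u,d)\le-(1-\cos\theta)\|u\|^2-Q(u)\sin\theta .$$

Next,

$$a_\varphi(d,u+w)=2(1-\mu)a_\varphi(u,u)-2a_\varphi(q,u)-a_\varphi(d,d).$$

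The first estimate of Lemma 2.2 gives

$$2\delta|a(q,u)|\le Q(u)\sin\theta+\frac{4\delta^2Q(q)}{\sin\theta}\le Q(u)\sin\theta+C\delta(t+\theta)\big(\|d\|^2+\theta^2\|u\|^2\big).$$

Combining these estimates,

$$E(u,w)\le-\big[1-\cos\theta-C\theta^2(t+\theta)\big]\|u\|^2-\delta\big[1-C(t+\theta)\big]\|d\|^2 .$$

Furthermore, $\|u\|^2+\|w\|^2\le3\|u\|^2+2\|d\|^2$ and

$$Z/\delta\le\sqrt\delta,\qquad Z/\theta^2\le C\big[t^2\log N+\theta^2\log(1/\theta)\big].$$

We can therefore fix $\theta_0$ so that, for all large $N$ and all $\theta\le\theta_0$,

$$E(u_1,w_1)+Z\big(\|u_1\|^2+\|w_1\|^2\big)<0 . \tag{5.4}$$

In particular, $\Phi_1<0$. On the other hand, $E(u,w)-\|u-w\|^2=-E(w,u)$ for all $u,w$. Hence

$$\Phi_{N-1}=-E(w_{N-1},u_{N-1})-z_{N-1}\big(\|u_{N-1}\|^2+\|w_{N-1}\|^2\big),$$

which is positive by (5.4) for the reflected pair. This contradicts Lemma 5.1.

*Case 2: $\theta\ge\theta_0$.* Take $\varphi=0$, so that $g^2=1/N$. Fix $\delta\le\delta_0$, independent of $N$, so small that $Z\le\delta(1-\cos\theta_0)/8$. Let $\sigma=(1-\delta/2)/N$. Then (5.1) holds for large $N$.

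Apply Lemma 5.1 to the pair $(u,\bar\mu w)$. By (5.3), $d=u_1-\bar\mu w_1\in V_1$. Lemma 2.2 gives, for large $N$,

$$\Phi_1\le\delta\big[2\operatorname{Re}a(d,u_1)-\|d\|^2\big]-\delta^2\|u_1\|^2\le(4\delta/N-\delta^2)\|u_1\|^2\le0 .$$

Thus $\Phi_k\le0$ at $k=\lfloor N/2\rfloor$, where $(k-1)\sigma=\frac12-\frac\delta4+O(1/N)$. Put $\Sigma=\|u_k\|^2+\|w_k\|^2>0$. Replacing $a$ by $h$ in $\Phi_k$ causes an error of at most $Ct\Sigma$, so

$$\big(\tfrac12+\delta\big)\big(\|u_k\|^2-\|w_k\|^2\big)+\tfrac\delta4\|u_k-\bar\mu w_k\|^2\le(Z+Ct)\Sigma .$$

The reflected pair, at the index $N-k$, gives the same inequality with $u_k$ and $w_k$ interchanged. Adding the two and using (4.4), we obtain

$$\tfrac\delta4(1-\cos\theta_0)\le Z+Ct .$$

This is false for large $N$. ∎

**Corollary 5.1.** *Let $N\ge2$.*

(1) *The critical angle of the SGS method satisfies*

$$\frac2{1+\sqrt{1+4N'}}\le\tan\alpha_N\le\frac1{\sqrt{N-1}} .$$

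(2) *If $N\sin^2\alpha<1$, then for each $A\in\mathcal S_N(\alpha)$ the extrapolated method with matrix $(1-\varepsilon)I+\varepsilon\mathcal H$ converges for all sufficiently small $\varepsilon>0$. If $N\sin^2\alpha>1$, then for some $A\in\mathcal S_N(\alpha)$ it diverges for every $\varepsilon>0$.*

*Proof.* Combine Theorem 4.1 with Theorem 5.1(i) and (ii). ∎

The upper bound in (1) is attained for $N=2$ and for $N\ge N_0$. We have not computed $N_0$, and we leave open whether it is attained for the remaining $N$.

## 6. Some Applications

The sufficient conditions extend to overlapping subspaces, that is, to symmetric successive subspace correction [12]. Let $A$ be positive definite with numerical range in the sector $|\arg z|\le\alpha$. Let $V_1,\dots,V_N$ be any subspaces whose sum is the whole space. Define the Galerkin projections $P_i$ by $P_ix\in V_i$ and $x-P_ix\perp V_i$. The symmetric multiplicative Schwarz method has the iteration matrix

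$$\mathcal E=(I-\omega P_1)\cdots(I-\omega P_N)(I-\omega P_N)\cdots(I-\omega P_1).$$

**Theorem 6.1.** *We have $\rho(\mathcal E)<1$ if $0<\omega<2$ and* (4.2) *holds. The same is true if $\omega=1$, $N\ge N_0$ and $N\sin^2\alpha\le1$.*

*Proof.* The arguments that exclude $|\lambda|=1$, $\lambda\ne1$, in Theorems 4.1 and 5.1(iii) hold for arbitrary subspaces. For odd $N$ in Theorem 4.1, append $V_{N+1}=\{0\}$.

Suppose that $\mathcal Ex=x$. Apply Lemma 4.1 with $\varphi=0$ to the resulting pair and to its reflection. For $0<i<N$ this gives $(\chi_i+\chi_{N-i})\|d_i\|^2\le0$, where $\chi_i+\chi_{N-i}=2-2\tau(N-2)t^2>0$. Hence $u_i=w_i$ for all $i$. Now (4.1) shows that all increments vanish and that $x\perp V_i$ for every $i$. Thus $x=0$.

For $A=I$, every factor of $\mathcal E$ has Euclidean norm at most one. The continuity argument of Lemma 2.1 completes the proof. ∎

As an example, consider on a rectangle the homogeneous Dirichlet problem for

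$$-\operatorname{div}\left[\begin{pmatrix}1&-\eta\\ \eta&1\end{pmatrix}\nabla u\right]=f,$$

where $\eta$ is any real measurable function with $|\eta|\le t<1$. Here the nonsymmetry lies in the principal part. Every conforming finite element matrix has its numerical range in the sector of half-angle $\arctan t$.

For bilinear elements on a rectangular grid in the four-colour ordering, the pointwise SSOR method is a block method with $N=4$. By Theorem 4.1, it converges on every such grid provided

$$0<\omega<\frac{2(1-t)}{1-t+2t^2}.$$

This range includes the SGS method when $t<1/2$. By Theorem 6.1, the same range is valid for any overlapping decomposition of the finite element space with four colours and exact local solves, without a coarse space.
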